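# Dual Principal Component Pursuit: The Sharp Outlier Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) looks for a normal vector to a $d$-dimensional subspace of $\mathbb R^D$ by minimizing an $\ell_1$ objective over the sphere. For $N$ inliers and $M$ outliers from the random spherical model, Zhu, Wang, Robinson, Naiman, Vidal and Tsakiris proved that every global minimizer is a normal vector when $M\lesssim N^2/(dD\log^2D)$. They expected this range to extend to order $DN^2/d$. We show that the correct order is $DN^2/d^2$, with matching upper and lower bounds in all dimensions. When $d$ and $N/d$ tend to infinity, there is a sharp threshold at $M=\frac2\pi DN^2/d^2$, whatever the ambient dimension. For hyperplanes we also find the threshold when $N/d$ has a finite limit greater than one. The proofs rest on a dimension-free maximal inequality for the minima of a function over great subspheres, and on a Gaussian comparison for non-convex functions of spherical vectors.

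## 1 Introduction

In robust subspace recovery, part of a dataset lies in an unknown linear subspace, and the remaining points may be far more numerous. Let the columns of $X\in\mathbb R^{D\times N}$ be unit vectors, the inliers, in a subspace $\mathcal S$ of dimension $1\le d<D$. Let the columns of $O\in\mathbb R^{D\times M}$ be further unit vectors, the outliers. One observes a matrix $\widetilde X$ that holds all these columns in an unknown order. DPCP seeks a normal vector of $\mathcal S$ by solving

$$
\min_{\|b\|=1} f(b),\qquad f(b):=\|\widetilde X^\top b\|_1=\|X^\top b\|_1+\|O^\top b\|_1. \tag{1}
$$

We say that DPCP *succeeds* if every global minimizer of (1) is orthogonal to $\mathcal S$, and that it *fails* if none is. In the *random spherical model* all points are independent, the inliers are uniform on the unit sphere of $\mathcal S$, and the outliers are uniform on $\mathbb S^{D-1}$. We determine the value of $M$ at which success turns into failure.

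### 1.1 Related Work

**Dual Principal Component Pursuit.** Tsakiris and Vidal (2018) gave deterministic conditions for success. An earlier large-sample result for least absolute deviations is due to Lerman and Zhang (2014). The closest work to ours is Theorem 2 of Zhu et al. (2018). It gives success with probability at least $1-6e^{-t^2/2}$ when $0<t<2(c_d\sqrt N-2)$ and

$$
(4+t)^2M+C(\sqrt D\log D+t)^2M\le\big(c_dN-(2+t/2)\sqrt N\big)^2, \tag{2}
$$

where $c_d\asymp d^{-1/2}$. This allows $M\lesssim N^2/(dD\log^2D)$. Later papers treat noisy inliers (Ding et al., 2019), several normal vectors at once (Ding et al., 2021), and unknown codimension (Giampouras et al., 2022). To our knowledge, neither the correct dependence on the dimensions nor a converse has been established for (1).

**Other robust estimators.** Recovery guarantees are known for REAPER (Lerman et al., 2015), geodesic gradient descent (Maunu et al., 2019), and reweighted least squares (Lerman et al., 2025). Lerman and Zhang (2026) show that Tyler's M-estimator recovers $\mathcal S$ for $M\le (D-d)N/d$ under a stability condition.

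**Sparse vectors and convex phase transitions.** Qu et al. (2016) analyze the global minimizers of the same objective in a planted sparse vector model, where the fraction of nonzero entries is at most a small constant. Exact thresholds for convex $\ell_1$ problems are classical (Donoho and Tanner, 2009; Stojnic, 2009).

### 1.2 Main Contribution and Outline

- *The order in all dimensions.* Once $N$ exceeds a constant multiple of $d$, DPCP tolerates a constant multiple of $DN^2/d^2$ outliers and fails at a larger multiple (Corollary 1). This enlarges the range in (2) by a factor of order $D^2\log^2D/d$.
- *The sharp threshold.* If $d\to\infty$ and $N/d\to\infty$, the transition occurs at $\frac2\pi DN^2/d^2$ (Corollary 2). If $N/d$ has a finite limit greater than one, we locate it up to the codimension $D-d$, which is sharp when $d/D\to1$ (Theorem 3).
- *Arbitrary inliers.* The main step is a two-sided estimate in which only the outliers are random (Theorem 1).

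| Result | Success | Failure |
|---|---|---|
| Zhu et al. (2018), proved | $M\lesssim N^2/(dD\log^2D)$ | not treated |
| Zhu et al. (2018), expected | $M\lesssim DN^2/d$ | not treated |
| This paper, $N\gtrsim d$ | $M\lesssim DN^2/d^2$ | $M\gtrsim DN^2/d^2$ |
| This paper, $d\to\infty$, $N/d\to\infty$ | $M\le(\frac2\pi-\delta)DN^2/d^2$ | $M\ge(\frac2\pi+\delta)DN^2/d^2$ |

Section 2 states the results and Section 3 proves them. The appendices list the standard facts (P1)–(P4) that we use and prove the two main lemmas.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb S(E)$ for the unit sphere of a subspace $E$, and $\operatorname{dist}$ for geodesic distance. The letter $C$ denotes universal constants that may change from line to line. The vector $g$ is standard Gaussian in $\mathcal S\cong\mathbb R^d$.

Let $c_d$ be the mean absolute value of a coordinate of a uniform point of $\mathbb S^{d-1}$. Then $c_d\,\mathbb E\|g\|=\sqrt{2/\pi}$ and $\sqrt d-1\le\mathbb E\|g\|\le\sqrt d$. Also $\sqrt{2/\pi}\le c_d\sqrt d\le1$, and $c_d\sqrt d\to\sqrt{2/\pi}$. Throughout, $M,N\ge1$ and

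$$
M':=(M-D+d+1)_+,\qquad \sigma:=\sqrt{M/D},\qquad \sigma':=\sqrt{M'/D}.
$$

## 2 Global Optimality Analysis for Dual Principal Component Pursuit

### 2.1 Geometry of the Objective

Let $H$ and $Z$ be the projections of $O$ onto $\mathcal S^\perp$ and $\mathcal S$, with columns $h_j$ and $z_j$. Put $p(s):=\|X^\top s\|_1$. The best value of $f$ among normal vectors is

$$
m_0:=\min_{n\in\mathbb S(\mathcal S^\perp)}\|H^\top n\|_1 .
$$

To measure the gain from leaving $\mathcal S^\perp$, define for $y\in\mathbb R^M$

$$
\Gamma(y):=\sup_{0<\theta\le\pi/2}\ \sup_{n\in\mathbb S(\mathcal S^\perp)}\frac{m_0-\|\cos\theta\,H^\top n+\sin\theta\,y\|_1}{\sin\theta},
\qquad
\Delta:=\max_{s\in\mathbb S(\mathcal S)}\big[\Gamma(Z^\top s)-p(s)\big].
$$

The function $\Gamma$ depends on the data only through $H$. For the inliers, define

$$
\psi(x):=\max_{s\in\mathbb S(\mathcal S)}\big[x\cdot s-p(s)\big],\qquad x\in\mathcal S .
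$$

This function is convex and 1-Lipschitz. It is nonpositive exactly on the zonotope $X[-1,1]^N$.

**Lemma 1.** *Suppose that any $D-d$ or fewer columns of $H$ are linearly independent.*

*(a) The function $\Gamma$ is finite and even, and $|\Gamma(y)-\Gamma(y')|\le\|y-y'\|_1$. DPCP succeeds if $\Delta<0$ and fails if $\Delta>0$.*

*(b) There are $n^\star\in\mathbb S(\mathcal S^\perp)$ and $u\in[-1,1]^M$, depending only on $H$, such that at least $M'$ entries of $u$ are $\pm1$ and the following holds. For every $y$ there is $w\in\mathcal S^\perp$ orthogonal to $n^\star$ with*

$$
\|H^\top(n^\star+\delta w)+\delta y\|_1=m_0+\delta\,u\cdot y\qquad\text{for all sufficiently small }|\delta|. \tag{3}
$$

*Moreover, $\Gamma(y)\ge|u\cdot y|$ and $\Delta\ge\psi(Zu)$.*

The proof is in Section 3.1. The hypothesis holds almost surely for uniform outliers.

Part (b) is a local obstruction: DPCP fails if $Zu$ lies outside the inlier zonotope. Since $u$ depends only on $H$, the vector $Zu$ has length about $\sqrt{dM/D}$ when $M\gg D$. For $N\gg d$ the zonotope is close to a ball of radius $c_dN$. These two lengths agree at $M\approx\frac2\pi DN^2/d^2$.

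The main difficulty is to show that distant competitors do not win at a smaller $M$. The next lemma controls all competitors by a local slope.

**Lemma 2 (maximal inequality).** *Let $k\ge2$, let $\nu$ be the uniform probability measure on $\mathbb S^{k-1}$, and let $F:\mathbb S^{k-1}\to\mathbb R$ be Lipschitz. With $b,e,e'$ ranging over this sphere, define*

$$
m(e):=\min_{b\perp e}F(b),\quad
\Lambda(e):=\sup_{b\not\perp e}\frac{(m(e)-F(b))_+}{|b\cdot e|},\quad
\partial^+m(e):=\limsup_{e'\to e}\frac{(m(e')-m(e))_+}{\operatorname{dist}(e,e')}.
$$

*Then $\|\Lambda\|_{L^q(\nu)}\le\pi\|\partial^+m\|_{L^q(\nu)}$ for every $2\le q<\infty$.*

The proof is in Appendix B. The constant does not depend on $k$, and no convexity is assumed.

### 2.2 Global Optimality

For $a\ge0$, let

$$
W(a):=\mathbb E_g\,\psi(ag).
$$

The function $W$ is nondecreasing, because it extends to an even convex function of $a$. It is also $\sqrt d$-Lipschitz.

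**Theorem 1 (arbitrary inliers).** *There is a universal constant $C_0\ge1$ with the following property. Fix any inliers in $\mathcal S$, and let the outliers be independent and uniform on $\mathbb S^{D-1}$. For $t\ge1$ put*

$$
\varepsilon_t:=C_0\,\frac{t\sqrt M+\sqrt d+t^2}{\sqrt D}.
$$

*With probability at least $1-5e^{-t^2}$,*

$$
W(\sigma')-\varepsilon_t\le\Delta\le W(\sigma)+\varepsilon_t .
$$

The proof is in Section 3.2. The theorem says that the outliers act on the non-convex problem like one Gaussian vector in $\mathcal S$, with coordinate variance between $M'/D$ and $M/D$. Estimating $W$ leads to our main result.

**Theorem 2 (random spherical model).** *Let $1\le d<D$ and $t\ge1$.*

*(i) DPCP succeeds with probability at least $1-6e^{-t^2}$ if*

$$
\sqrt{dM/D}+\varepsilon_t<c_dN-2\big(1+t/\sqrt d\big)\sqrt N. \tag{4}
$$

*(ii) DPCP fails with probability at least $1-5e^{-t^2}$ if*

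$$
\sqrt{dM'/D}-2\varepsilon_t>c_dN. \tag{5}
$$

*(iii) DPCP fails with probability at least $1-C(1+N/d)\sqrt{D/M}$.*

*Parts (ii) and (iii) also hold for every fixed set of $N$ unit inliers.*

Section 3.3 proves this theorem and its two corollaries.

**Corollary 1 (all dimensions).** *For each $\delta\in(0,1)$ there is a constant $K$ such that the following holds in the random spherical model whenever $1\le d<D$ and $N\ge Kd$. With probability at least $1-\delta$, DPCP succeeds if $M\le K^{-1}DN^2/d^2$, and it fails if $M\ge KDN^2/d^2$.*

**Corollary 2 (sharp threshold).** *In the random spherical model, let $d\to\infty$ and $N/d\to\infty$, with $D>d$ arbitrary. Fix $\delta>0$ and put*

$$
M^\star:=\frac2\pi\,\frac{DN^2}{d^2}.
$$

*With probability tending to one, DPCP succeeds if $M\le(1-\delta)M^\star$, and it fails if $M\ge(1+\delta)M^\star$.*

When $N$ is proportional to $d$, the zonotope is no longer close to a ball, and the constant changes. Let $\zeta$ be a standard normal variable. For $\alpha>1$, define $\tau>0$ and $\mu(\alpha)$ by

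$$
\mathbb P[|\zeta|\le\tau]=\frac1\alpha,\qquad \mu(\alpha):=\frac\alpha\tau\,\mathbb E(|\zeta|-\tau)_+ . \tag{6}
$$

**Theorem 3 (proportionally many inliers).** *In the random spherical model, let $d\to\infty$ and $N/d\to\alpha\in(1,\infty)$, with $D>d$ arbitrary. With probability tending to one, DPCP succeeds if $\limsup M/D<\mu(\alpha)$, and it fails if $\liminf M'/D>\mu(\alpha)$. In particular, if $d/D\to1$, there is a sharp threshold at $M=\mu(\alpha)D$.*

The proof is in Section 3.4. For example, $\mu(2)\approx0.88$, and $\mu(\alpha)\sim2\alpha^2/\pi$ as $\alpha\to\infty$.

### 2.3 Comparison with Existing Results

By Corollary 1, the order $DN^2/d$ expected by Zhu et al. (2018) is correct for bounded $d$ and too large by a factor of $d$ in general.

Their deterministic condition requires

$$
\max_{\|b\|=1}\big\|(I-bb^\top)O\operatorname{sign}(O^\top b)\big\|<\min_{s\in\mathbb S(\mathcal S)}p(s).
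$$

For a single fixed $b$, the norm on the left already has mean square $M(1-1/D)$, while the right side is at most $N/\sqrt d$. Better estimates for that condition therefore cannot go beyond order $N^2/d$. Lemma 2 lets us avoid this uniform gradient bound and gain the remaining factor $D/d$.

For hyperplanes, (6) is a reparametrization of the Donoho–Tanner weak threshold for $\ell_1$ recovery. That curve governs the convex problem in which the sphere is replaced by its tangent plane at the true normal. Theorem 3 shows that the same curve governs global optimality on the sphere.

The threshold $M^\star$ exceeds the range $(D-d)N/d$ of Tyler's estimator by the factor $\frac2\pi\frac Nd\frac D{D-d}$. The guarantee for Tyler's estimator is of a different kind, however: it concerns an efficient algorithm, recovers the whole subspace, and allows non-random outliers.

## 3 Proofs

Whenever we choose a minimizer from a compact set, we choose it measurably.

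### 3.1 Proof of Lemma 1

(a) Each quotient in the definition of $\Gamma$ is at most $m_0+\|y\|_1$ and is 1-Lipschitz in $y$ for the $\ell_1$ norm. Replacing $n$ by $-n$ shows that $\Gamma$ is even. Writing $b=\cos\theta\,n+\sin\theta\,s$ gives

$$
\Delta=\sup_{b\in\mathbb S^{D-1}\setminus\mathcal S^\perp}\frac{m_0-f(b)}{\|P_{\mathcal S}b\|},
$$

which proves the claims about success and failure.

(b) Let $n^\star$ attain $m_0$. The convex set $H[-1,1]^M\subset\mathcal S^\perp$ has support function $\|H^\top n\|_1\ge m_0\|n\|$, so it contains $m_0n^\star$. Choose $u\in[-1,1]^M$ with $Hu=m_0n^\star$. Then

$$
\sum_ju_j\,h_j\cdot n^\star=m_0=\sum_j|h_j\cdot n^\star|.
$$

Hence $u_j=\operatorname{sign}(h_j\cdot n^\star)$ outside the set $A:=\{j:h_j\cdot n^\star=0\}$.

The vectors $h_j$ with $j\in A$ lie in $\mathcal S^\perp\cap(n^\star)^\perp$. By hypothesis, there are at most $D-d-1$ of them, and they are independent. So there is $w$ in this space with $h_j\cdot w=-y_j$ for all $j\in A$. For small $|\delta|$, the vector $H^\top(n^\star+\delta w)+\delta y$ vanishes on $A$ and has sign $u_j$ elsewhere. Its $\ell_1$ norm is therefore its inner product with $u$, which is $m_0+\delta\,u\cdot y$. This proves (3).

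For small $\delta>0$, put $R=\sqrt{1+\delta^2(1+\|w\|^2)}$. In the definition of $\Gamma$, take $\sin\theta=\delta/R$ and $n$ in the direction of $n^\star+\delta w$. The quotient equals $(R-1)m_0/\delta-u\cdot y\ge-u\cdot y$. By evenness, $\Gamma(y)\ge|u\cdot y|$. Taking $y=Z^\top s$ gives $\Delta\ge\psi(Zu)$. ∎

### 3.2 Proof of Theorem 1

We first bound $\Gamma$ in one direction of $\mathcal S$, and then pass to all directions.

**Lemma 3.** *For uniform outliers, a fixed $s\in\mathbb S(\mathcal S)$, and $q\ge2$,*

$$
\|\Gamma(Z^\top s)\|_{L^q}\le C\sigma\sqrt q .
$$

*Proof.* Apply Lemma 2 to $F(b)=\|O^\top b\|_1$ on the unit sphere of $E=\mathcal S^\perp\oplus\mathbb Rs$. Put $y=O^\top s=Z^\top s$. Then $m(s)=m_0$ and $\Lambda(s)=\Gamma(y)$. The law of $O$ is invariant under orthogonal maps of $E$, so the laws of $\Lambda(e)$ and $\partial^+m(e)$ do not depend on $e$. Raising the inequality of Lemma 2 to the power $q$ and taking expectations gives

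$$
\|\Gamma(y)\|_{L^q}\le\pi\,\|\partial^+m(s)\|_{L^q}.
$$

Let $w$ be as in (3) and put $b_\delta=n^\star+\delta(s+w)$, so that $\|b_\delta\|\ge1$. For $e'$ near $s$, we have $b_\delta\perp e'$ when

$$
\delta=-\frac{e'\cdot n^\star}{e'\cdot(s+w)},\qquad\text{and then}\qquad|\delta|\le(1+o(1))\operatorname{dist}(e',s).
$$

By (3), $m(e')\le\|O^\top b_\delta\|_1\le m_0+|\delta||u\cdot y|$. Thus $\partial^+m(s)\le|u\cdot y|$.

Given $H$ and the magnitudes $|y_j|$, the signs of the $y_j$ are independent and symmetric. By (P2),

$$
\mathbb Ee^{\lambda u\cdot y}=\mathbb E\prod_j\cosh(\lambda u_jy_j)\le\prod_j\mathbb E\cosh(\lambda y_j)\le e^{\lambda^2\sigma^2/2}.
$$

Hence $\|u\cdot y\|_{L^q}\le C\sigma\sqrt q$. ∎

**Lemma 4 (Gaussian comparison).** *Let $Z\in\mathbb R^{d\times M}$ have columns $r_j\omega_j$, where the $r_j\ge0$ are fixed and the $\omega_j$ are independent and uniform on $\mathbb S^{d-1}$. Put $L=\|r\|/\sqrt d$ and $\kappa=(\mathbb E\|Z\|^2)^{1/2}$. Let $\Gamma:\mathbb R^M\to\mathbb R$ be any even function that is 1-Lipschitz for the $\ell_1$ norm, and let $p$ be any continuous function on $\mathbb S^{d-1}$. Then, for every unit vector $s_0$,*

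$$
\mathbb E\max_{\|s\|=1}\big[\Gamma(Z^\top s)-p(s)\big]\le\mathbb E\,\Gamma(Z^\top s_0)+\mathbb E\max_{\|s\|=1}\big[L\,g\cdot s-p(s)\big]+15\kappa .
$$

Lemma 4 is proved in Appendix C. We now prove Theorem 1.

**Conditioning.** Given $H$, we have $z_j=r_j\omega_j$, where $r_j=\sqrt{1-\|h_j\|^2}$ and the $\omega_j$ are independent and uniform on $\mathbb S(\mathcal S)$. Fix $s_0\in\mathbb S(\mathcal S)$ and put

$$
L=\|r\|/\sqrt d,\qquad \kappa^2=\mathbb E[\|Z\|^2\mid H],\qquad \rho=\big\|r-\sqrt{d/D}\,\mathbf 1\big\|.
$$

Note that $|L-\sigma|\le\rho/\sqrt d$. Any random variable $R\ge0$ with $\mathbb ER^2=a^2$ and $a>0$ satisfies

$$
\mathbb E(R-a)^2\le\operatorname{Var}(R^2)/a^2. \tag{7}
$$

The beta variable $r_j^2$ has mean $d/D$ and variance at most $2d/D^2$. So (7) gives $\mathbb E\rho\le\sqrt2\,\sigma$.

With probability at least $1-5e^{-t^2}$, all of the following hold:

$$
\begin{aligned}
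&\rho\le\sqrt2\,\sigma+2t/\sqrt D,&&\kappa\le C(\sqrt M+\sqrt d+t)/\sqrt D,\\
&\mathbb E[\Gamma(Z^\top s_0)\mid H]\le Ct\sigma,\qquad&&|\Delta-\mathbb E[\Delta\mid H]|\le2tL .
\end{aligned} \tag{8}
$$

The bound on $\rho$ is (P1), since $\rho$ is a 1-Lipschitz function of $O$. The next two bounds follow from (P2) and Lemma 3, by conditional Jensen and Markov's inequality with $q=2t^2$. Each of these three fails with probability at most $e^{-t^2}$. The last bound is (P1) applied to $\pm\Delta$ given $H$, since $\Delta$ is $r_j$-Lipschitz in $\omega_j$.

**Upper bound.** By Lemma 4,

$$
\mathbb E[\Delta\mid H]\le\mathbb E[\Gamma(Z^\top s_0)\mid H]+W(L)+15\kappa,\qquad W(L)\le W(\sigma)+\rho .
$$

**Lower bound.** Put $\xi=Zu$ and $L_u^2=d^{-1}\sum_ju_j^2r_j^2\le L^2$. Given $H$, the law of $\xi$ is orthogonally invariant in $\mathcal S$. Its squared norm has mean $dL_u^2$ and variance

$$
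\frac4d\sum_{i<j}u_i^2r_i^2u_j^2r_j^2\le2dL_u^4 .
$$

By (7), both $\|\xi\|$ and $L_u\|g\|$ are within $\sqrt2L_u$ of $\sqrt dL_u$ in conditional $L^2$ norm. Couple $\xi$ and $g$ so that they have the same direction. Since $\psi$ is 1-Lipschitz, Lemma 1 gives

$$
\mathbb E[\Delta\mid H]\ge\mathbb E[\psi(\xi)\mid H]\ge W(L_u)-3L .
$$

As $\|u\|^2\ge M'$ and $\|u\|_\infty\le1$, we have $L_u\ge\sigma'-\rho/\sqrt d$. Therefore $W(L_u)\ge W(\sigma')-\rho$.

On the event (8), each error term above is at most $C(t\sqrt M+\sqrt d+t^2)/\sqrt D$. This proves the theorem. ∎

### 3.3 Proof of Theorem 2 and Its Corollaries

**Part (i).** As in Lerman et al. (2015) and Zhu et al. (2018), symmetrization and contraction with independent signs $\epsilon_i$ give

$$
\mathbb E\max_s\,[c_dN-p(s)]\le2\,\mathbb E\Big\|\sum_i\epsilon_ix_i\Big\|\le2\sqrt N .
$$

By (P1), $\min_sp(s)\ge c_dN-2(1+t/\sqrt d)\sqrt N$ with probability at least $1-e^{-t^2}$. Also $W(\sigma)\le\sigma\sqrt d-\min_sp(s)$. Under (4), Theorem 1 then gives $\Delta<0$.

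**Part (ii).** For any unit inliers, choosing $s=g/\|g\|$ gives

$$
W(\sigma')\ge\sigma'\,\mathbb E\|g\|-c_dN\ge\sigma'\sqrt d-\varepsilon_t-c_dN .
$$

Under (5), Theorem 1 gives $\Delta>0$.

**Part (iii).** Fix the inliers. We may assume $M\ge16D$, since otherwise the claim is trivial with $C\ge4$.

Let $y=Z^\top s_0$ for a fixed $s_0\in\mathbb S(\mathcal S)$. Since $\mathbb Ey_j^2=1/D$ and $\mathbb Ey_j^4\le3/D^2$, the Paley–Zygmund inequality gives $\mathbb P[|y_j|\ge1/(2\sqrt D)]\ge3/16$. By Chebyshev's inequality, at least $M/8$ indices satisfy $|y_j|\ge1/(2\sqrt D)$, except with probability at most $64/M$. At least $M/16$ of these indices have $|u_j|=1$. Conditioning on $H$ and the $|y_j|$ and applying (P3), we find that $\xi=Zu$ satisfies

$$
\mathbb P[|\xi\cdot s_0|\le x]\le C(1+x\sqrt D)/\sqrt M,\qquad x\ge0 .
$$

Write $\xi=\|\xi\|\eta$, with $\eta$ uniform on $\mathbb S(\mathcal S)$ and independent of $\|\xi\|$. Since $\mathbb P[|\eta\cdot s_0|\le2/\sqrt d]\ge3/4$,

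$$
\mathbb P[\|\xi\|\le x]\le\tfrac43\,\mathbb P\big[|\xi\cdot s_0|\le2x/\sqrt d\big]\le C\big(1+x\sqrt{D/d}\big)/\sqrt M .
$$

By Lemma 1, DPCP fails unless $\|\xi\|\le p(\eta)$. Condition on $\eta$, take $x=p(\eta)$, and use $\mathbb Ep(\eta)=c_dN\le N/\sqrt d$. ∎

**Proof of Corollary 1.** Fix $t\ge1$ with $6e^{-t^2}\le\delta$, and divide (4) by $N/\sqrt d$. The term $c_dN$ becomes at least $\sqrt{2/\pi}$. If $N\ge Kd$ and $M\le K^{-1}DN^2/d^2$ with $K\ge1$, every other term is at most $Ct^2/\sqrt K$. So (4) holds for large $K$. If instead $M\ge KDN^2/d^2$, part (iii) gives failure with probability at least $1-C/\sqrt K$. ∎

**Proof of Corollary 2.** Take $t=d^{1/4}$, so that $\varepsilon_t\le C_0(d^{1/4}\sigma+2)$. Divide (4) and (5) by $\sqrt d$ and use $\sigma'\ge\sigma-1$. The two conditions then follow, respectively, from

$$
(1+o(1))\sigma+o(1)<\big(\sqrt{2/\pi}-o(1)\big)\frac Nd,
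\qquad
(1-o(1))\sigma-1-o(1)>\big(\sqrt{2/\pi}+o(1)\big)\frac Nd .
$$

These hold eventually under the stated hypotheses, because $N/d\to\infty$. ∎

### 3.4 Proof of Theorem 3

Write $\mu=\mu(\alpha)$. We claim that for each fixed $a\ge0$ with $a^2\ne\mu$ there is $c>0$ such that, with probability tending to one,

$$
W(a)\le-c\sqrt d\ \text{ if }a^2<\mu,\qquad W(a)\ge c\sqrt d\ \text{ if }a^2>\mu. \tag{9}
$$

The theorem follows from (9). If $M/D$ is bounded, use the monotonicity of $W$ and Theorem 1 with $t=d^{1/4}$, for which $\varepsilon_t=o(\sqrt d)$. If $M/D\to\infty$, use Theorem 2(iii). The general case follows by passing to subsequences.

The proof of (9) is a Gaussian min-max computation of the kind used for convex $\ell_1$ thresholds (Stojnic, 2009; Thrampoulidis et al., 2015).

**Reduction to Gaussian inliers.** Write $x_i=g_i/\|g_i\|$, where $G=[g_1,\dots,g_N]\in\mathbb R^{d\times N}$ is standard Gaussian. By Cauchy–Schwarz, (P2) and (7),

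$$
\max_s\Big|p(s)-\frac{\|G^\top s\|_1}{\sqrt d}\Big|\le\|X\|\Big(\sum_i\big(1-\|g_i\|/\sqrt d\big)^2\Big)^{1/2}=O_{\mathbb P}(1).
$$

The Gaussian Poincaré inequality gives $\operatorname{Var}_g\psi(ag)\le a^2$. Hence $W(a)=Y+O_{\mathbb P}(1)$, where

$$
Y:=\max_{\|s\|=1}\ \min_{v\in[-1,1]^N}s\cdot\big(ag+Gv/\sqrt d\big).
$$

Maximizing over the unit ball instead gives $Y_+$. By the minimax theorem, $Y_+$ equals the displayed expression with the maximum and minimum exchanged.

**The auxiliary problem.** Let $h\in\mathbb R^d$ and $\boldsymbol\zeta\in\mathbb R^N$ be new independent standard Gaussian vectors, and put

$$
B:=\min_{v\in[-1,1]^N}\Big[\big\|ag+\|v\|h/\sqrt d\big\|+\boldsymbol\zeta\cdot v/\sqrt d\Big].
$$

Apply (P4), conditionally on $g$, to $-Y$ and to $Y_+$. In the first case also use $\max\min\le\min\max$. For every real $x$ we obtain

$$
\mathbb P[Y>x]\le2\,\mathbb P[B\ge x],\qquad \mathbb P[Y_+<x]\le2\,\mathbb P[B\le x]. \tag{10}
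$$

The Gram matrix of $g/\sqrt d$ and $h/\sqrt d$ tends to the identity, and $\|v\|^2/d$ is bounded. Therefore

$$
B/\sqrt d=\min_{v\in[-1,1]^N}\Big[\sqrt{a^2+\|v\|^2/d}+\boldsymbol\zeta\cdot v/d\Big]+o_{\mathbb P}(1).
$$

**The sign of $B$.** Let $\phi(x)$ be $x/\tau$ clipped to $[-1,1]$, and put $v_i^\star=-\phi(\zeta_i)$. Gaussian integration by parts and (6) give $\alpha\,\mathbb E[\zeta\phi(\zeta)]=1/\tau$. Also $x\phi(x)=\tau\phi(x)^2+(|x|-\tau)_+$. By the law of large numbers,

$$
\boldsymbol\zeta\cdot v^\star/d\to-1/\tau,\qquad \|v^\star\|^2/d\to\tau^{-2}-\mu,\qquad \|\boldsymbol\zeta+\tau v^\star\|_1/d\to\tau\mu .
$$

Choosing $v=v^\star$ gives $B/\sqrt d\le\sqrt{a^2+\tau^{-2}-\mu}-1/\tau+o_{\mathbb P}(1)$. The limit is negative if $a^2<\mu$.

For the other direction, Cauchy–Schwarz gives, for every $v$,

$$
\sqrt{a^2+\|v\|^2/d}\ \sqrt{\mu+\|v^\star\|^2/d}\ \ge\ a\sqrt\mu+v\cdot v^\star/d .
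$$

The second square root tends to $1/\tau$. Hence

$$
B/\sqrt d\ \ge\ \tau a\sqrt\mu-\|\boldsymbol\zeta+\tau v^\star\|_1/d-o_{\mathbb P}(1)=\tau\sqrt\mu\,(a-\sqrt\mu)-o_{\mathbb P}(1).
$$

The limit is positive if $a^2>\mu$. Together with (10), this proves (9). ∎

## 4 Conclusions

In the random spherical model, the global minimizers of DPCP tolerate a number of outliers of order $DN^2/d^2$. The leading constant is $2/\pi$ when $d$ and $N/d$ are large, and no other placement of unit inliers improves it.

Two questions remain open. First, suppose that $N/d\to\alpha\in(1,\infty)$ and $d/D\to\gamma<1$. Success is automatic for $M<D-d$, so Theorem 3 places the transition in $M/D$ between $\max\{\mu(\alpha),1-\gamma\}$ and $\mu(\alpha)+1-\gamma$. These values differ by a factor of at most two, and we do not determine the exact one. Second, our results concern global minimizers, and we do not show that an efficient algorithm reaches the threshold.

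## Appendix A. Preliminaries

**(P1) Concentration.** Let $\omega_1,\dots,\omega_n$ be independent and uniform on $\mathbb S^{k-1}$, with $k\ge2$. If a function $Q$ of these vectors is $\ell$-Lipschitz for the Frobenius norm, then

$$
\mathbb P\big[Q>\mathbb EQ+2\ell t/\sqrt k\big]\le e^{-t^2}.
$$

This follows from the logarithmic Sobolev inequality on the sphere by tensorization (Ledoux, 2001, Chapter 5). If $Q$ is $\ell_j$-Lipschitz in $\omega_j$ for each $j$, one may take $\ell^2=\sum_j\ell_j^2$. In that case the bound also holds for $k=1$, by McDiarmid's inequality.

**(P2) Spherical vectors.** A coordinate $y$ of a uniform point of $\mathbb S^{D-1}$ satisfies $\mathbb Ee^{\lambda y}\le e^{\lambda^2/(2D)}$. If $Z$ consists of the projections of $M$ independent such points onto a subspace of dimension $d\le D$, then

$$
(\mathbb E\|Z\|^q)^{1/q}\le C\big(\sqrt M+\sqrt d+\sqrt q\big)/\sqrt D,\qquad q\ge1 .
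$$

This is the integrated form of Vershynin (2012, Theorem 5.39).

**(P3) Anti-concentration (Erdős, 1945).** Suppose that at least $k\ge1$ of the real numbers $a_j$ satisfy $|a_j|\ge\delta>0$. For independent uniform signs $\epsilon_j$ and $x\ge0$,

$$
\mathbb P\Big[\Big|\sum_j\epsilon_ja_j\Big|\le x\Big]\le C(1+x/\delta)/\sqrt k .
$$

**(P4) Gordon's inequality (Gordon, 1985; in this form, Thrampoulidis et al., 2015).** Let the matrix $G$ and the vectors $h,h'$ have independent standard Gaussian entries. For compact sets $U,V$, a continuous function $Q$, and real $x$,

$$
\mathbb P\Big[\min_{u\in U}\max_{v\in V}\big(u^\top Gv+Q(u,v)\big)<x\Big]\le2\,\mathbb P\Big[\min_{u\in U}\max_{v\in V}\big(\|v\|\,h\cdot u+\|u\|\,h'\cdot v+Q(u,v)\big)\le x\Big].
$$

## Appendix B. Proof of Lemma 2

We apply the idea of Riesz's rising sun lemma along meridians, and then pass to $L^q$ as in Doob's inequality. The division into cells swept out by normal segments resembles Nazarov's (2003) treatment of Gaussian perimeter.

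The function $m$ is Lipschitz, because there is a rotation taking $e$ to $e'$ that moves every point by at most $\operatorname{dist}(e,e')$. So $\partial^+m$ is a bounded Borel function.

Put $\delta_b(e)=\arcsin|b\cdot e|$. This is the distance from $e$ to the equator $b^\perp$, so it is 1-Lipschitz in $e$. Define $\Lambda_0$ in the same way as $\Lambda$, with denominator $\delta_b(e)$. Then $\Lambda\le\frac\pi2\Lambda_0$, and $\Lambda_0$ is bounded by the Lipschitz constant of $F$. We claim that

$$
\lambda\,\nu(\Lambda_0>\lambda)\le\int_{\{\Lambda_0>\lambda\}}\partial^+m\,d\nu\qquad\text{for all }\lambda>0. \tag{11}
$$

Multiplying (11) by $q\lambda^{q-2}$ and integrating gives $\int\Lambda_0^q\,d\nu\le\frac q{q-1}\int\Lambda_0^{q-1}\partial^+m\,d\nu$. Hölder's inequality then gives $\|\Lambda_0\|_{L^q}\le2\|\partial^+m\|_{L^q}$, which proves the lemma. It remains to prove (11).

**Cells.** Let $b_1,b_2,\dots$ be dense in the sphere. Put

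$$
\Psi_i(e)=F(b_i)+\lambda\delta_{b_i}(e),\qquad B_n=\Big\{e:m(e)>\min_{i\le n}\Psi_i(e)\Big\}.
$$

The sets $B_n$ increase to $\{\Lambda_0>\lambda\}$. Fix $n$, and let $C_i$ be the set of points at which $i$ is the smallest index attaining $\min_{l\le n}\Psi_l$. These cells partition the sphere.

Fix $i$, a unit vector $e_0\perp b_i$, and a sign. Consider the meridian

$$
e_\varphi=\cos\varphi\,e_0\pm\sin\varphi\,b_i,\qquad 0\le\varphi\le\pi/2 .
$$

Along it, $\Psi_i(e_\varphi)=F(b_i)+\lambda\varphi$, and every $\Psi_l$ is $\lambda$-Lipschitz. So each $\Psi_l-\Psi_i$ is nonincreasing in $\varphi$. It follows that $\{\varphi:e_\varphi\in C_i\}$ is either empty or an interval with endpoints $0$ and some $T$.

**Integration along a meridian.** In the second case, put $R(\varphi)=(m(e_\varphi)-F(b_i)-\lambda\varphi)_+$. This function is Lipschitz, and $R(0)=0$ because $b_i\perp e_0$. The weight $J(\varphi)=\cos^{k-2}\varphi$ is nonincreasing, so

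$$
\int_0^TR'J\,d\varphi=R(T)J(T)-\int_0^TRJ'\,d\varphi\ge0 .
$$

Almost everywhere, $R'=0$ on $\{R=0\}$, and $R'\le\partial^+m(e_\varphi)-\lambda$ on $\{R>0\}$. Inside $C_i$, the condition $R>0$ means $e_\varphi\in B_n$. Therefore

$$
\int_0^{\pi/2}\mathbf 1_{C_i\cap B_n}(e_\varphi)\,\big(\partial^+m(e_\varphi)-\lambda\big)\cos^{k-2}\varphi\,d\varphi\ge0 .
$$

On each hemisphere, $\nu$ is proportional to $\cos^{k-2}\varphi\,d\varphi\,de_0$. Integrating over $e_0$, and summing over both signs and all $i$, gives $\int_{B_n}(\partial^+m-\lambda)\,d\nu\ge0$. Letting $n\to\infty$ proves (11). ∎

## Appendix C. Proof of Lemma 4

For Gaussian columns, an inequality of this type follows from Gordon's comparison theorem. For spherical columns we use a soft-maximum interpolation, as in Chatterjee's (2005) proof of the Sudakov–Fernique inequality, along a path that shrinks an equator to its pole. Lemma 2 first reduces the sphere to an equator.

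Write $W_p(a)=\mathbb E\max_s[a\,g\cdot s-p(s)]$ and $\overline\Gamma=\mathbb E\Gamma(Z^\top s_0)$. The latter does not depend on $s_0$. Note that $W_p(L)\ge-\min p$, and that $L\le\kappa$ because $\|Z\|_F^2\le d\|Z\|^2$.

The cases $L=0$ and $d=1$ are immediate, the second by evenness. So assume $L>0$ and $d\ge2$. After convolution with a narrow even kernel, we may assume that $\Gamma$ is smooth, with $|\partial_j\Gamma|\le1$.

### C.1 Regularizing $p$

Put $\tilde p(s)=\min_{s'}[p(s')+L\sqrt d\,\|s-s'\|]$. Then $\tilde p\le p$, and $\tilde p$ is $L\sqrt d$-Lipschitz. Moreover,

$$
\max_s[Lg\cdot s-\tilde p(s)]\le\max_s[Lg\cdot s-p(s)]+2L\big(\|g\|-\sqrt d\big)_+ .
$$

Since $\mathbb E\|g\|\le\sqrt d$ and $\operatorname{Var}\|g\|\le1$,

$$
W_{\tilde p}(L)\le W_p(L)+2L. \tag{12}
$$

### C.2 Passing to an Equator

Apply Lemma 2 to $F(s)=\tilde p(s)-\Gamma(Z^\top s)$. If $s^\star$ minimizes $F$, then $m(e)-\min F\le\Lambda(e)|e\cdot s^\star|$. By Cauchy–Schwarz,

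$$
\int m\,d\nu-\min F\le\frac\pi{\sqrt d}\,\|\partial^+m\|_{L^2(\nu)}.
$$

Fix $e$. Choose a minimizer $s_e$ of $F$ on the equator $e^\perp$, as a function of the projection of $Z$ onto $e^\perp$. Each $e'$ near $e$ is orthogonal to $\cos\delta\,s_e+\sin\delta\,e$ for some $|\delta|\le\operatorname{dist}(e,e')$. Hence

$$
\partial^+m(e)\le\Big|\sum_j\partial_j\Gamma(Z^\top s_e)\,z_j\cdot e\Big|+L\sqrt d .
$$

Given the projection, the coefficients $\partial_j\Gamma(Z^\top s_e)$ are fixed, and the numbers $z_j\cdot e$ have independent symmetric signs. So the sum has second moment at most $\sum_jr_j^2/d=L^2$. Thus $\mathbb E(\partial^+m(e))^2\le4dL^2$, and

$$
\mathbb E\max_s[-F(s)]\le\int\mathbb E\max_{s\perp e}[-F(s)]\,d\nu(e)+2\pi L. \tag{13}
$$

We will show that, for every $e$,

$$
\mathbb E\max_{s\perp e}[-F(s)]\le\overline\Gamma+W_{\tilde p}(L)+6\kappa. \tag{14}
$$

Then (12)–(14) prove the lemma, since $2+2\pi+6<15$. For $d=2$ the equator is a pair of opposite points, and (14) follows from evenness. Assume from now on that $d\ge3$.

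### C.3 Interpolation

Let $\mathcal N$ be a finite set of unit vectors orthogonal to $e$, and let $\beta>0$. For $s\in\mathcal N$ and $0\le\theta\le\pi/2$, put

$$
b_s=\cos\theta\,e+\sin\theta\,s,\qquad \dot b_s=-\sin\theta\,e+\cos\theta\,s,
$$

and let $\ell=\|r\|/\sqrt{d-2}$ and $a(\theta)=\ell\cos\theta+\kappa/\sqrt d$. With $g$ independent of $Z$, define

$$
\Phi(\theta)=\frac1\beta\,\mathbb E\log\sum_{s\in\mathcal N}\exp\Big(\beta\big[\Gamma(Z^\top b_s)+a(\theta)\,g\cdot s-\tilde p(s)\big]\Big).
$$

Let $w_s$ be the summands, normalized to have sum one. Write $u_{sj}=\partial_j\Gamma(Z^\top b_s)$, $y_{sj}=z_j\cdot b_s$, and $\dot y_{sj}=z_j\cdot\dot b_s$. Then

$$
\Phi'(\theta)=\mathbb E\sum_{s,j}w_su_{sj}\dot y_{sj}+a'(\theta)\,\mathbb E\sum_sw_s\,g\cdot s. \tag{15}
$$

**The Gaussian term.** Define the following function of $Z$:

$$
I=\beta\,\mathbb E_g\sum_{s,s'}w_sw_{s'}(1-s\cdot s')\ \ge0 .
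$$

Gaussian integration by parts gives $\mathbb E_g\sum_sw_s\,g\cdot s=aI$. The left side is at most $\sqrt d$, and $a\ge\kappa/\sqrt d$. Hence $I\le d/\kappa$. The second term of (15) equals

$$
aa'\,\mathbb EI\le-\ell^2\sin\theta\cos\theta\ \mathbb EI. \tag{16}
$$

**The spherical term.** Given $y_{sj}$, the vector $z_j-y_{sj}b_s$ is uniform on a $(d-2)$-dimensional sphere in $b_s^\perp$, of squared radius $r_j^2-y_{sj}^2$. Integration by parts on that sphere gives, for smooth $Q$,

$$
\mathbb E[\dot y_{sj}\,Q(z_j)]=\frac1{d-2}\,\mathbb E[T_{sj}\cdot\nabla Q(z_j)],\qquad
T_{sj}:=(r_j^2-y_{sj}^2)\,\dot b_s-\dot y_{sj}(z_j-y_{sj}b_s).
$$

Take $Q=w_su_{sj}$. The gradient of $u_{sj}$ in $z_j$ is parallel to $b_s$, and $T_{sj}\perp b_s$, so no second derivative of $\Gamma$ appears. Also

$$
\nabla_{z_j}w_s=\beta w_s\Big(u_{sj}b_s-\sum_{s'}w_{s'}u_{s'j}b_{s'}\Big).
$$

After symmetrizing in $s$ and $s'$, the first term of (15) becomes

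$$
-\frac\beta{2(d-2)}\,\mathbb E\sum_{s,s'}w_sw_{s'}\sum_ju_{sj}u_{s'j}K_j,\qquad K_j:=T_{sj}\cdot b_{s'}+T_{s'j}\cdot b_s. \tag{17}
$$

Put $\chi=1-s\cdot s'$. We have the identities

$$
\dot b_s\cdot b_{s'}=-\chi\sin\theta\cos\theta,\qquad b_s\cdot b_{s'}=1-\chi\sin^2\theta,\qquad \cos\theta\,y_{sj}-\sin\theta\,\dot y_{sj}=z_j\cdot e,
$$

and $(y_{sj}-y_{s'j})(\dot y_{sj}-\dot y_{s'j})=\sin\theta\cos\theta\,(z_j\cdot(s-s'))^2$. Substituting them gives

$$
K_j=\sin\theta\cos\theta\,\big[(z_j\cdot(s-s'))^2-2\chi r_j^2\big]+\chi\sin\theta\,(z_j\cdot e)(y_{sj}+y_{s'j}).
$$

Now $0\le(z_j\cdot(s-s'))^2\le2\chi r_j^2$. By Cauchy–Schwarz, $\sum_j|z_j\cdot e|\,|y_{sj}+y_{s'j}|\le2\|Z\|^2$. Therefore

$$
\sum_j|K_j|\le2\chi\sin\theta\,\big(\|r\|^2\cos\theta+\|Z\|^2\big).
$$

Since $|u_{sj}|\le1$, the quantity (17) is at most

$$
\ell^2\sin\theta\cos\theta\ \mathbb EI+\frac{\sin\theta}{d-2}\,\mathbb E\big[\|Z\|^2I\big].
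$$

**Conclusion.** The first of these two terms is cancelled by (16). Using $I\le d/\kappa$, we get

$$
\Phi'(\theta)\le\frac d{d-2}\,\kappa\sin\theta\le3\kappa\sin\theta .
$$

Hence $\Phi(\pi/2)\le\Phi(0)+3\kappa$. Jensen's inequality in $g$ gives $\Phi(\pi/2)\ge\mathbb E\max_{s\in\mathcal N}[-F(s)]$. At $\theta=0$ every $b_s$ equals $e$, so

$$
\Phi(0)\le\overline\Gamma+W_{\tilde p}\big(\ell+\kappa/\sqrt d\big)+\beta^{-1}\log|\mathcal N| .
$$

The function $W_{\tilde p}$ is $\sqrt d$-Lipschitz, and $\sqrt d\,(\ell-L)\le L\sqrt d/(d-2)\le2\kappa$. Thus $W_{\tilde p}(\ell+\kappa/\sqrt d)\le W_{\tilde p}(L)+3\kappa$. Let $\beta\to\infty$, and then let $\mathcal N$ increase to a dense subset of the equator. This proves (14). ∎
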